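# Polynomial approximation without spurious local minimizers on a compact domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function on the cube $[-1,1]^n$. A polynomial approximant of $f$ may have local minimizers that $f$ does not have, and we ask what it costs to avoid them. We prove that, for every smoothness $s\le 3$ and in every dimension, the cost is at most logarithmic. Some polynomial of degree $d$ is within $(\ln d)^Cd^{-s}\|f\|_{C^s}$ of $f$, and each of its local minimizers is exactly a local minimizer of $f$. No nondegeneracy is assumed. For Morse functions with a Lipschitz Hessian, the two sets of local minimizers coincide from an explicit degree on, and this degree is optimal up to logarithms. The threshold $s=3$ is exact: for $n\ge2$ and every $s>3$, a power of $d$ is lost.

## 1 Introduction

**Problem statement and regularity assumptions.** Let $\mathscr K=[-1,1]^n$, and let $\mathscr P_{n,d}$ be the space of polynomials of total degree at most $d$. We write $\mathsf{locmin}(f)$ for the set of local minimizers of $f$, strict or not, in the interior of $\mathscr K$. For $s=r+\beta$ with $r\in\mathbb N$ and $0<\beta\le1$, the space $C^s$ consists of the functions whose derivatives of order $r$ are $\beta$-Hölder. Thus $C^3$ means that the Hessian is Lipschitz.

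Safey El Din, Scholten and Trélat [12] locate $\mathsf{locmin}(f)$ by computing all critical points of a least-squares polynomial approximant. They work in the class $\mathscr C^{m,\kappa}_\lambda$, $m\ge3$. It consists of the Morse functions whose derivatives of orders $1$ to $m$ are bounded by $\kappa$, and whose Hessian is at least $\lambda$ at every local minimizer. Their guarantee goes in one direction: each local minimizer of $f$ is close to one of the approximant. Their experiments also show many spurious critical points.

The class imposes no nondegeneracy bound away from the minimizers. Its members can therefore have long, narrow, branching valleys with arbitrarily small slope, where an oscillation of the error creates new minimizers. This suggests the following question.

**Problem 1.** Given $f$ and $d$, how small can $\|w-f\|_\infty$ be if $w\in\mathscr P_{n,d}$ must satisfy $\mathsf{locmin}(w)\subset\mathsf{locmin}(f)$?

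Without the constraint, Jackson's theorem gives the order $d^{-s}$ on $C^s$ (see [2]).

**Overall methodology.** We smooth $f$ at a scale $\delta$ slightly larger than $1/d$. We then lower the smoothed function along a network of curves, so that every valley descends to a true local minimizer or leaves the cube.

A valley can have length of order $\delta^{-n}$, measured in units of $\delta$, and we can only afford a polylogarithmic total descent, measured in units of $\delta^s$. Most of the network must therefore be almost exactly flat. The Moreau envelope lets us prescribe the height of a valley floor exactly, however narrow the valley is. A graph decomposition keeps the flat pieces apart and ensures that each route meets only logarithmically many junctions. A soft minimum glues the pieces into a function that polynomials approximate with negligible error.

**Main results.**

**Theorem 1.** *Let $n\ge1$ and $0<s\le3$. There are constants $C$ and $d_0$, depending only on $n$ and $s$, such that for every nonzero $f\in C^s(\mathscr K)$ and every $d\ge d_0$, some $w\in\mathscr P_{n,d}$ satisfies*
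$$\|w-f\|_\infty\le(\ln d)^C\,d^{-s}\,\|f\|_{C^s}\qquad\text{and}\qquad\mathsf{locmin}(w)\subset\mathsf{locmin}(f).$$
*The points of $\mathsf{locmin}(w)$ are nondegenerate critical points of $w$. If $s=3$, they include every point of $\mathsf{locmin}(f)$ at which $D^2f\succeq(\ln d)^Cd^{-1}\|f\|_{C^3}$.*

We make four comments.

First, the exponent $s$ is optimal, since it is optimal without the constraint.

Second, for $f\in\mathscr C^{m,\kappa}_\lambda$ we obtain $\mathsf{locmin}(w)=\mathsf{locmin}(f)$, with error $\kappa(\ln d)^Cd^{-3}$, as soon as $d\ge d_0$ and $d\ge(\kappa/\lambda)(\ln d)^C$. This degree does not depend on the saddle points or on the slopes of the valleys. For $m=3$ it is optimal up to logarithms. Indeed, the class contains a multiple of $\sum_i\cos(\omega x_i)$ with $\omega\asymp\kappa/\lambda$, which has about $\omega^n$ local minimizers, while $w$ has at most $(d-1)^n$ nondegenerate critical points.

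Third, least squares does not have this property for any degree $d\ge2$ or any sample set $\mathcal S$ in the open cube, when $n\ge2$. Let $P$ be a squarefree complex polynomial whose roots are the numbers $x_1+ix_2$, $x\in\mathcal S$, and put $h=\operatorname{Re}\big(e^{t(x_1+ix_2)}P(x_1+ix_2)\big)$. For large $t$, the critical points of $h$ in the plane are nondegenerate saddles inside the square. For small $\eta>0$, the Morse function $h+\eta|x|^2$ then has no local minimizer. Its least-squares approximant, when unique, is $\eta|x|^2$.

Fourth, Theorem 1 is an existence theorem. The construction is nonlinear in $f$, and we do not analyze it in an evaluation model.

The restriction $s\le3$ cannot be relaxed.

**Theorem 2.** *Let $n\ge2$, $s>3$, $\zeta=\frac13\min(1,s-3)$ and $\gamma>0$. For every large $d$ there is a Morse function $f$, with $\|f\|_{C^s}\le1$ and $\mathsf{locmin}(f)=\emptyset$, such that every $w\in\mathscr P_{n,d}$ with $\|w-f\|_\infty\le d^{-(s-\zeta)-\gamma}$ has a local minimizer in the interior of $\mathscr K$.*

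Hence, for $n\ge2$, Jackson's exponent can be reached without spurious minimizers if and only if $s\le3$. For $s>3$ the optimal exponent lies between $3$ and $s-\zeta$, and we do not determine it.

**Related works.** For $n=1$, Problem 1 is close to monotone and comonotone approximation. There Jackson's rate holds for every smoothness, with constants depending on the number of changes of monotonicity. See DeVore [5], Newman [11] and the survey [9]. In several variables, Bondarenko, Prymak and Shevchuk [4] recently obtained the rate $d^{-2}$ for convex approximation on the ball. Monotonicity and convexity define convex cones of functions, whereas having no local minimizer is not a convex condition when $n\ge2$.

Removing local extrema by a small uniform perturbation is the subject of topological simplification [3, 6], from which we take the idea of lowering a function along paths. Those results concern discrete or piecewise linear functions and control neither derivatives nor degrees. We know of no published rate for Problem 1 when $n\ge2$.

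We also use the Moreau envelope [10] and the path argument of Gyárfás [7], in its form as a separator lemma [1]. No result of [12] is used in the proofs.

## 2 Proof of Theorem 1

### 2.1 Rescaling and notation

We assume $\|f\|_{C^s}=1$ and extend $f$ to a $4\mathbb Z^n$-periodic function of norm at most $C$. Throughout this section, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $s$. The parameter $\delta>0$ is small and will be chosen in Section 2.5. We put
$$B=\lceil\ln^2\delta\rceil,\qquad A=B^2,\qquad\tau=A^{-n-15},\qquad\rho=\delta^{n+2}.$$
A quantity is *negligible* if it is $O(\delta^N)$ for every $N$, as $e^{-B}$ is. Closed balls are denoted by $\mathscr B(x,r)$.

A map $\phi$ is *Gevrey* if $\|D^j\phi\|\le C^jj!^2$ for all $j\ge1$, and *tame* if $\|D^j\phi\|\le B^{Cj}j!^2$ for all $j\ge1$. All cutoffs and mollifiers below are fixed Gevrey functions. Gevrey maps are stable under composition, and under local inversion when the differential has a bounded inverse, with constants depending only on the given bounds [8]. Rescaling by powers of $B$ gives the same statements for tame maps, provided the inverse of the differential is $O(B^C)$. Implicit functions are covered in the same way.

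We work on the flat torus $\mathbb R^n/(4/\delta)\mathbb Z^n$, which contains $Q=\mathscr K/\delta$. Let $F_0(u)=\delta^{-s}f(\delta u)$. Let $F$ be its convolution with a compactly supported kernel of integral $1$ whose moments of orders $1$ and $2$ vanish. Taylor's formula gives
$$|F-F_0|\le C,\qquad\|D^2F\|\le C/\delta,\qquad\|D^jF\|\le C^jj!^2\quad(j\ge3).\tag{1}$$
Moreover, $|\nabla F|\le C$ at every local minimizer of $F_0$. For $s\le1$ this bound holds everywhere, and for $s>1$ it follows from $|\nabla F-\nabla F_0|\le C$.

Define
$$Y=\{x:\ F\ge F(x)-5B\text{ on }\mathscr B(x,1)\},\qquad F_c(u)=F(u)+\tfrac A2|u-c|^2.$$
The next lemma is where the bound on $D^3F$, and hence the hypothesis $s\le3$, is essential.

**Lemma 3.** *Let $x\in Y$. On $\mathscr B(x,100)$ we have $D^2F\succeq-CB$ and $F\ge F(x)-CB$. For $|c-x|\le20$, the function $F_c$ is $A/2$-strongly convex on this ball and attains its minimum $M(c)$ at an interior point $z(c)$. The maps $z$ and $M$ are tame, $z$ is $2$-Lipschitz, and $\nabla M(c)=A(c-z(c))$. The derivatives of $M$ of orders $1$ to $3$ are $O(A)$. For two such points $c,c'$,*
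$$F_{c'}(z(c))-M(c')\le A|c-c'|^2.\tag{2}$$

*Proof.* For $|h|=1$ we have $F(x+h)+F(x-h)-2F(x)\ge-10B$. By (1), $D^2F\succeq-CB$ at $x$, and then on the whole ball. Thus $F+CB|\cdot-x|^2$ is convex there. Its lower bound on the unit ball extends along rays and gives $F\ge F(x)-CB$.

Comparing $F_c(z)$ with $F_c(x)$ gives $|z-c|^2\le|x-c|^2+CB/A$, so $z$ is interior. It solves $z+\nabla F(z)/A=c$. Hence $Dz=A(D^2F(z)+A)^{-1}$ has norm at most $2$, and $D^2z=O(1/A)$ by (1). The envelope formula $\nabla M=A(c-z)$ then gives the bounds on $M$.

For tameness near $z_0$, multiply the equation by $(I+D^2F(z_0)/A)^{-1}$. Its left-hand side then has differential $I$ at $z_0$ and Gevrey higher derivatives, so the inversion theorem applies. Finally, (2) follows from strong convexity and $\nabla F_{c'}(z(c))=A(c-c')$. ∎

In particular, $F$ differs by $O(B)$ at two points of $Y$ within distance $100$ of each other. Also, the bound $F\le F(x)+O(B)$ passes to convex combinations of points of $\mathscr B(x,100)$.

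Call $c$ *admissible* if it is within $O(1/A)$ of a point $y$ such that $|y-x|\le15$ and $F(y)\le F(x)+O(B)$ for some $x\in Y$. Comparing $F_c(z(c))$ with $F_c(y)$ then gives
$$M(c)=F(x)+O(B),\qquad|z(c)-c|=O(B^{-1/2}).$$

### 2.2 Bowls and canals

We will add to $F$ a soft minimum of functions called *sheets*. There are three kinds. The first is the *background* $\psi_0=0$.

The second is the *bowl* $(c,\theta)$, with admissible *center* $c$ and *level* $\theta=M(c)+O(B)$. It is the function
$$\psi_{c,\theta}(u)=\tfrac A2|u-c|^2-M(c)+\theta$$
on $\mathscr B(c,1)$, and $+\infty$ elsewhere. The minimum of $F+\psi_{c,\theta}$ is $\theta$, attained at the *bottom* $z(c)$. We have $\psi_{c,\theta}<4$ only within distance $O(B^{-1/2})$ of $c$.

We say that $\psi'$ *undercuts* $\psi$ by $\mu$ at $u$ if $\psi'(u)\le\psi(u)-\mu$.

For $|c'-c|\le10$, the *link* from $(c,\theta)$ to $c'$ is the sequence of bowls
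$$\big(c+jA^{-2}(c'-c),\ \theta-jA^{-2}\big),\qquad j=0,\dots,A^2.$$
By (2), each of these bowls except the last is undercut at its bottom by the next one, by at least $A^{-2}-100A^{-3}\ge A^{-2}/2$. The last bowl is $(c',\theta-1)$. At its bottom, it is undercut by $1$ by any bowl $(c',\theta')$ with $\theta'\le\theta-2$. It is also undercut there by $1$ by the background if $F(c')\le\theta-2$.

A link uses up one unit of height, so links alone cannot drain a long valley. The third kind of sheet does this. An *induced path* is a sequence $P=(v_1,\dots,v_p)$, $p\ge2$, with $1\le|v_{i+1}-v_i|\le10$ and $|v_i-v_j|>10$ for $|i-j|\ge2$.

**Lemma 4.** *(i) Two segments of length at most $10$ are at distance more than $7$ if each endpoint of one is at distance more than $10$ from each endpoint of the other.*

*(ii) Let $q$ be the polygon of an induced path $P$, with $q(i)=v_i$, extended linearly at both ends. Let $c_P:[1,p]\to\mathbb R^n/(4/\delta)\mathbb Z^n$ be its convolution with an even nonnegative mollifier supported in $[-\frac1{100},\frac1{100}]$. Then $|c_P-q|\le\frac1{10}$, $|c_P'|\ge\frac12$, and*
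$$|c_P(t)-c_P(t')|\ge\tfrac1{10}\min(1,|t-t'|).$$

*Proof.* Write a point of each segment as the mean of a random endpoint, $X$ and $X'$ respectively, taken independent. The squared distance between the two points is
$$\mathbb E|X-X'|^2-\operatorname{Var}X-\operatorname{Var}X'.$$
In (i) this exceeds $100-25-25$.

For (ii), take two edges of $P$ with no common vertex. Give weights $1-\alpha$ and $1-\beta$ to the two endpoints that are closest in the order of $P$. The same formula bounds the squared distance below by
$$(1-\alpha)(1-\beta)+100(\alpha^2-\alpha\beta+\beta^2)\ge\tfrac12.$$
Two consecutive edge vectors $e,e'$ satisfy $|e+e'|>10\ge\max(|e|,|e'|)$. Hence $2\langle e,e'\rangle\ge-|e||e'|$, and $|\alpha e+\beta e'|\ge(\alpha+\beta)/2$ for $\alpha,\beta\ge0$.

It follows that $|q(t)-q(t')|\ge\frac12\min(1,|t-t'|)$. Since $|c_P-q|\le\frac1{10}$, this proves the claim for $|t-t'|\ge\frac12$. For $0\le t-t'\le\frac12$, the vector $c_P(t)-c_P(t')$ has the form $\alpha e+\beta e'$ with $\alpha+\beta=t-t'$. ∎

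Suppose that the $v_i$ lie in $Y$ and that $F(v_i)=\theta+O(B)$. Each $c_P(t)$ is a convex combination of at most three consecutive vertices, so it is admissible. Put $J=[4,p-\frac12]$, which may be empty. Choose a tame function $G$ on $[1,p]$, with $G-\theta$ and $G''$ of size $O(B)$, such that:

- $G$ decreases on $[1,\frac32]$ and increases afterwards, with $G(\frac32)=\theta+3$ and $G(p-\frac12)\le\theta+5$;
- $G'\ge1/p$ on $J$, and $|G'(t)|\ge\frac1{10}\min(1,|t-\frac32|)$ outside $J$;
- $G\ge M\circ c_P+5$ at $t=1$ and $t=p$.

One can take $G$ affine with slope $1/p$ except within a bounded distance of the two ends. The *canal* along $P$ is the sheet
$$\psi_P(u)=\min_{1\le t\le p}\psi_{c_P(t),G(t)}(u).$$
Its centers are the points $c_P(t)$, and its level is $\min G=\theta+3$. As for a bowl, $F+\psi_P$ is at least the level.

**Lemma 5.** *On $\{\psi_P<4\}$ the minimizing $t$ is unique, and $\psi_P$ is tame. With $c=c_P(t)$, we have $\nabla\psi_P=A(u-c)$, $D^2\psi_P\preceq A$, and*
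$$G'(t)=A\,\langle u-z(c),\,c_P'(t)\rangle.\tag{3}$$

*Proof.* The function $M\circ c_P-\theta$ is $O(B)$, and its third derivative is $O(A)$. Interpolation on intervals of length $(B/A)^{1/3}$ shows that its second derivative is $O(B^{1/3}A^{2/3})=o(A)$.

Every $t$ with $\psi_{c_P(t),G(t)}(u)<4$ is interior to $[1,p]$ and satisfies $|u-c_P(t)|=O(B^{-1/2})$. By Lemma 4, all such $t$ lie in an interval of length $O(B^{-1/2})$. On that interval, the second derivative in $t$ of $\psi_{c_P(t),G(t)}(u)$ is $A|c_P'|^2+o(A)\ge A/8$. So the minimizer is unique and is a tame function of $u$.

The stationarity equation is (3), because $\nabla M=A(c-z)$. The Hessian bound holds because $\psi_P$ is a minimum of functions with Hessian $A$. ∎

For every sheet $\psi_i$, the function $\min(\psi_i,4)$ is $A$-Lipschitz.

### 2.3 The network

For $k\in\mathbb Z$, define the *band*
$$Y_k=\{x\in Y:\ kB\le F_0(x)<(k+1)B\}.$$
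Let $V_k$ be a maximal $1$-separated subset of $Y_k$. It has $O(\delta^{-n})$ points, and every point of $Y_k$ is at distance less than $1$ from it. Make $V_k$ a graph by joining points at distance at most $10$. Put
$$\Lambda_k=\bigcup_{j<k}V_j\ \cup\ \{F\le(k-3)B\}.$$
A vertex of $V_k$ is an *outlet* if it is within distance $10$ of $\Lambda_k$.

**Lemma 6.** *If $v\in V_k$ is not an outlet, then $F_0\ge kB$ on $\mathscr B(v,9)$. A component of $V_k$ with no outlet has a vertex within distance $1$ of a local minimizer $x\in Y_k$ of $F_0$.*

*Proof.* Let $y\in\mathscr B(v,9)$ satisfy $F_0(y)<(k+1)B$. If $y\notin Y$, some point within distance $1$ of $y$ has $F<F(y)-5B\le(k-3)B$. If $y\in Y_j$ with $j<k$, some point of $V_j$ is within distance $1$ of $y$. In both cases $v$ would be an outlet. Hence $y\in Y_k$, which proves the first claim.

Let $\mathcal C$ be a component with no outlet. Let $S$ be a connected component of the open set $\{F_0<(k+1)B\}$ that meets $\mathcal C$. A point of $S$ within distance $2$ of $\mathcal C$ lies in $Y_k$. It is therefore at distance less than $1$ from a vertex of $V_k$, and that vertex belongs to $\mathcal C$. So the points of $S$ at distance less than $1$ from $\mathcal C$ form an open and closed subset of $S$, which must be all of $S$. The minimum of $F_0$ over $\overline S$ is attained in $S$, at a local minimizer. ∎

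In each component with no outlet, choose one such vertex and one such $x$, and call $x$ a *sink*. The chosen vertices and the outlets are the *roots*. Distinct sinks are at distance at least $8$. Within a band this follows from the definition of the graph, and across bands from Lemma 6.

**Lemma 7.** *Consider a graph with $L$ vertices and a set of roots meeting every component. There are an integer labelling $0\le\ell\le2\log_2L+2$, vanishing exactly on the roots, and disjoint induced paths $(v_1,\dots,v_p)$, $p\ge2$, avoiding the roots, such that:*

*(a) every non-root vertex has a neighbor with smaller label, unless it is a vertex $v_i$, $i\ge2$, of a path;*

*(b) $\ell$ is constant on each path, and for $i\ge2$ every neighbor of $v_i$ outside the path has a larger label.*

*Proof.* Write $N[\cdot]$ for closed neighborhoods. Label the roots $0$ and proceed in rounds $j=0,1,\dots$. Let $U$ be the set labelled before round $j$, and let $\mathcal C$ be a component of its complement. Call a set *large* if it has more than $|\mathcal C|/2$ vertices.

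If $\mathcal C\setminus N[U]$ has a large component $D_0$, choose $v_1\in\mathcal C\cap N[U]$ adjacent to $D_0$. Suppose that $v_i$ is adjacent to $D_{i-1}$. If $D_{i-1}\setminus N[v_i]$ has a large component $D_i$, choose $v_{i+1}\in D_{i-1}\cap N[v_i]$ adjacent to $D_i$. Otherwise stop. These choices are possible because $\mathcal C$ and the $D_i$ are connected.

The result is a possibly empty induced path $P$ in which only $v_1$ is adjacent to $U$, and $\mathcal C\setminus N[U\cup P]$ has no large component. Label $P$ with $2j+1$, and label the remaining vertices of $\mathcal C\cap N[U\cup P]$ with $2j+2$. Do this for every $\mathcal C$, and list $P$ among the paths if $p\ge2$.

Properties (a) and (b) hold by construction. The size of the unlabelled components is halved in each round. ∎

Apply Lemma 7 to each $V_k$, and put
$$\theta(v)=(k-2)B+10\,\ell(v).$$
Since $\ell=O(|\ln\delta|)$, we have $\theta(v)\le(k-1)B-30$. The sheets of band $k$ are the following.

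1. A path $P$ with $\theta(v_i)=\theta$ carries the canal $\psi_P$. Each vertex $v_i$, $i\ge2$, carries the bowl $(v_i,\theta+7)$, linked to $c_P(i-\frac12)$. We also add the bowl $(c_P(\frac32),\theta+2)$, linked to $v_1$.

2. Every other vertex $v$ carries the bowl $(v,\theta(v))$. If $v$ is not a root, this bowl is linked to a neighbor with smaller label. If $v$ is an outlet, it is linked to a point of $\Lambda_k$ within distance $10$.

3. If $v$ is the root chosen with a sink $x$, its bowl is linked to
$$c_x=x+(\nabla F(x)+\nu)/A,$$
and we add the *terminal* bowl $(c_x,\theta(v)-2)$. Here $\nu=0$ if $x$ is interior to $Q$. Otherwise $\nu$ is a unit vector such that $\langle\nu,u-x\rangle\le0$ for all $u\in Q\cap\mathscr B(x,1)$. Note that $|c_x-x|=O(1/A)$ and $\nabla F_{c_x}(x)=-\nu$.

4. Let $Z=\{|\nabla F|\le1,\ D^2F\succeq-1\}$, which is contained in $Y$ by (1). Fix a maximal $A^{-1}$-separated subset of $Z$. Each of its points $x\in Y_k$ carries the bowl $(x,(k-1)B-10)$, linked to a vertex of $V_k$ within distance $1$.

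By the remarks after Lemma 3, all these centers are admissible and all levels are within $O(B)$ of $M$ at the center. Only $O(1)$ bands meet a ball of bounded radius. Hence at most $A^{n+3}$ sheets are less than $4$ at any given point.

**Lemma 8.** *(a) Every non-terminal bowl is undercut by $A^{-2}/2$ at its bottom. Every canal is undercut by $1$ at $z(c_P(\frac32))$.*

*(b) The background is undercut by $1$ at every point of $Z$.*

*(c) A terminal bowl undercuts all other sheets by $1$ at its bottom. A canal undercuts all other sheets by $1$ at $z(c_P(t))$ for every $t\in J$.*

*Proof.* (a) Consider a link starting at level $\theta$. Its endpoint is the center of a bowl of level at most $\theta-2$, or a point $c_P(t)$ with $G(t)\le\theta-2$, or a point where $F\le\theta-2$. The claim for bowls thus follows from Section 2.2. For a canal, $F+\psi_P\ge\theta+3$ everywhere, so the bowl $(c_P(\frac32),\theta+2)$ undercuts it by $1$ at $z(c_P(\frac32))$.

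(b) Let $u$ be within $1/A$ of a center $x\in Y_k$ from item 4. Strong convexity gives $M(x)\ge F(x)-1\ge kB-C$. So the bowl centered at $x$ is at most $C-B\le-1$ at $u$.

(c) Let $(c,\vartheta)$ be the terminal bowl or the pair $(c_P(t),G(t))$, and let $k$ be its band. At $z(c)$, the sum of $F$ and the sheet under consideration is at most $\vartheta$.

The point $z(c)$ is within distance $9$ of a vertex of $V_k$ that is not an outlet. By Lemma 6, $F(z(c))\ge kB-C\ge\vartheta+1$. This settles the background. It also settles every sheet whose centers are all at distance at least $\frac1{10}$ from $c$, since such a sheet is positive at $z(c)$. Sheets of level at least $\vartheta+1$ are settled as well, and these include all sheets of higher bands.

It remains to show that any other sheet of level less than $\vartheta+1$ has its centers at distance at least $\frac1{10}$ from $c$. The point $c$ is within distance $2$ of a segment $I$, which is either the single root of item 3 or an edge $[v_i,v_{i+1}]$ of $P$ with $i\ge3$. By Lemma 4(i), it suffices to place each of those centers within distance $2$ of a segment of length at most $10$ whose endpoints are more than $10$ away from those of $I$.

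- For a sheet of a lower band, there is such a segment with endpoints in $\Lambda_k$. This suffices because the endpoints of $I$ are not outlets.
- If $(c,\vartheta)$ is terminal, the only other sheets of band $k$ with level less than $\vartheta+1$ are terminal bowls. They belong to roots of other components.
- If $c=c_P(t)$, then $\vartheta\le\theta+5$. The links from $v_2,\dots,v_p$, the links of item 4, and the sheets carried by vertices with larger label all have level at least $\theta+6$. The link from $c_P(\frac32)$ to $v_1$ lies on $c_P([1,\frac32])$, so Lemma 4(ii) applies to it directly. Every remaining center of band $k$ is within distance $2$ of a segment whose endpoints are $v_1$, points of $\Lambda_k$, or vertices outside $P$ whose label is at most that of $P$. None of these is within distance $10$ of $v_3,\dots,v_p$, by Lemma 7(b), and because $P$ is induced and contains no outlet. ∎

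### 2.4 Gluing the sheets

Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty]$. Summing over all sheets, including the background, define
$$\psi=-\tau\ln\sum_i\chi(\psi_i)\,e^{-\psi_i/\tau},\qquad g=F+\psi.$$
Then $-CB\le\psi\le0$.

The function $\psi$ is tame. To see this at a point $u_0$, factor $\exp(-\min_i\psi_i(u_0)/\tau)$ out of the sum. On a ball of radius $\tau/A$ around $u_0$, what remains is a sum of $O(A^{n+3})$ bounded tame terms, and it is bounded below by $e^{-1}$.

A sheet that is undercut by $A^{-2}/4$ at a point makes a negligible contribution to $\psi$, $\nabla\psi$ and $D^2\psi$ at that point, because $A^{-2}/(4\tau)\ge B$.

Let $X$ be the set of sinks interior to $Q$.

**Proposition 9.** *If $u\in Q$ satisfies $|\nabla g(u)|\le\rho$ and $D^2g(u)\succeq-\rho$, then $u$ is within distance $\rho$ of $X$. For $x\in X$, the gradient $\nabla g(x)$ is negligible, and $D^2g\succeq A/4$ on $\mathscr B(x,A^{-2})$.*

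*Proof.* For $x\in X$ we have $z(c_x)=x$. By Lemma 8(c) and the Lipschitz bound, the terminal bowl undercuts all other sheets by $\frac12$ on $\mathscr B(x,A^{-2})$. On that ball, $g$ therefore differs from $F_{c_x}$ by a constant and a term that is negligible in $C^2$. This proves the second assertion.

Now let $u$ be as in the first assertion. Give the sheets with $\psi_i(u)\le1$ probabilities $\pi_i$ proportional to $e^{-\psi_i(u)/\tau}$. Up to negligible errors, at the point $u$,
$$\nabla\psi=\bar a:=\sum_i\pi_i\nabla\psi_i,\qquad D^2\psi=\sum_i\pi_iD^2\psi_i-\frac1\tau\sum_i\pi_i(\nabla\psi_i-\bar a)^{\otimes2}.\tag{4}$$
Recall that $|\nabla\psi_i|\le A$ and $D^2\psi_i\preceq A$.

*Some sheet $i\ne0$ has $\pi_i\ge A^{-n-5}$.* Otherwise these sheets have total weight at most $A^{-2}$, and (4) gives $u\in Z$. By Lemma 8(b), $\pi_0$ is then negligible. This contradicts $\pi_0\ge1-A^{-2}$.

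*The point $u$ is very close to the corresponding bottom.* Fix such an $i$, and let $c$ be its center. For a canal, take $c=c_P(t)$ with the minimizing $t$. Put
$$\xi=\nabla F_c(u),\qquad H=D^2F(u)+A\succeq A/2,\qquad h=u-z(c).$$
Since $\nabla\psi_i(u)=A(u-c)$, formula (4) gives
$$|\xi-(\nabla\psi_i-\bar a)|\le2\rho,\qquad(\nabla\psi_i-\bar a)^{\otimes2}\preceq\frac{2\tau}{\pi_i}H\preceq2A^{-10}H.$$
We have $|h|=O(B^{-1/2})$. By (1), $D^2F_c\succeq H/2$ on the segment $[z(c),u]$. Therefore
$$\tfrac12H(h,h)\le\langle\xi,h\rangle\le\sqrt2\,A^{-5}H(h,h)^{1/2}+2\rho|h|,$$
and so $|h|\le A^{-5}$.

*The sheet is not a non-terminal bowl.* Otherwise, by Lemma 8(a) and the Lipschitz bound, it would be undercut by $A^{-2}/4$ at $u$. Its weight would then be negligible.

*The sheet is not a canal.* Otherwise (3) gives $|G'(t)|\le10A^{-4}$, so either $|t-\frac32|=O(A^{-4})$ or $t\in J$.

In the first case, $u$ is within $O(A^{-4})$ of $z(c_P(\frac32))$, and Lemma 8(a) again makes $\pi_i$ negligible.

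In the second case, Lemma 8(c) makes all other weights negligible. Then $|\xi|\le2\rho$, and strong convexity gives $|h|\le4\rho/A$. By (3), $|G'(t)|\le40\rho$. This contradicts $G'\ge1/p$, since $p=O(\delta^{-n})$.

*Conclusion.* The sheet is thus the terminal bowl of a sink $x$, and Lemma 8(c) again gives $|\xi|\le2\rho$. Since $u\in Q$, strong convexity yields
$$\langle\xi,u-x\rangle\ge-\langle\nu,u-x\rangle+\tfrac A2|u-x|^2\ge\tfrac A2|u-x|^2.$$
Hence $|u-x|\le\rho$. By (1),
$$|\nu|=|\nabla F_{c_x}(x)|\le2\rho+(C/\delta+A)\rho<1.$$
So $\nu=0$, which means that $x\in X$. ∎

### 2.5 The polynomial approximation step

Put $\tilde g(y)=\delta^sg(y/\delta)$. Then $\|\tilde g-f\|_\infty\le CB\delta^s$, and $\|D^j\tilde g\|\le(B^C/\delta)^jj!^2$ for $j\ge1$.

Let $\phi$ be any bounded function with these derivative bounds. The function $\phi(\cos t_1,\dots,\cos t_n)$ satisfies bounds of the same form. Integrating by parts an optimal number of times shows that the Chebyshev coefficient of $\phi$ with index $\alpha$ is at most
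$$C\exp\!\big(-(|\alpha|\delta/B^C)^{1/2}\big).$$
Choose $\delta=(\ln d)^{C_1}/d$ with $C_1$ large, and let $\Pi$ denote truncation of the Chebyshev series at total degree $d$. By Markov's inequality, $\Pi\phi-\phi$ is negligible in $C^2(\mathscr K)$.

We now place the critical points exactly. For $x\in X$ and $1\le i\le n$, let
$$\phi_{x,i}(y)=\chi_0(y/\delta-x)\,(y_i-\delta x_i),$$
where $\chi_0$ is a cutoff supported in the unit ball and equal to $1$ near $0$. The sinks are separated, so the matrix $\big(\partial_j\Pi\phi_{x,i}(\delta x')\big)$ differs negligibly from the identity. Its size is $O(\delta^{-n})$. The gradient of $\Pi\tilde g$ is negligible on $\delta X$.

We can therefore add to $\Pi\tilde g$ a combination of the $\Pi\phi_{x,i}$, with negligible coefficients, and obtain $w\in\mathscr P_{n,d}$ with $\nabla w=0$ on $\delta X$. The difference $w-\tilde g$ is negligible in $C^2(\mathscr K)$. In particular, $\|w-f\|_\infty\le(\ln d)^Cd^{-s}$.

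By Proposition 9, $w$ has positive definite Hessian on each convex set $\mathscr K\cap\mathscr B(\delta x,\delta A^{-2})$, $x\in X$, and it has no interior local minimizer outside these sets. Hence
$$\mathsf{locmin}(w)=\delta X\subset\mathsf{locmin}(f),$$
and these minimizers are nondegenerate.

Finally, let $s=3$, and let $\delta x\in\mathsf{locmin}(f)$ satisfy $D^2f(\delta x)\succeq A\delta$. Then $D^2F_0\succeq A/2$ on $\mathscr B(x,100)$. So $x$ lies in some band $Y_k$. The ball does not meet $\Lambda_k$, and it meets $Y_k$ only inside $\mathscr B(x,\frac14)$. It thus contains exactly one vertex of $V_k$, which is isolated in the graph and is not an outlet. The sink of that vertex is a local minimizer of $F_0$ in the ball, so it is $x$. Since $A\delta\le(\ln d)^C/d$, this completes the proof of Theorem 1. ∎

*Remark.* The proof also shows that no perturbation of $w$ of $C^2$ norm at most $d^{-n-5}\|f\|_{C^s}$ can increase the number of its local minimizers.

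## 3 Proof of Theorem 2

When $s>3$, a cubic term can hold a narrow valley whose floor has complex singularities close to the real axis. A function in $C^s$ can compensate for them and keep the floor flat. A polynomial of degree $d$ cannot.

In this section constants may depend on $n$, $s$ and $\gamma$, and we assume $\gamma\le1$. Write the variables as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. With $T_k$ the Chebyshev polynomial, put
$$a=d^{-1-\gamma/(2s)},\qquad k=\lceil a^{-\zeta}\rceil,\qquad b=a^{2(s-3)/3},$$
$$h(x)=\frac{T_k(x/2)}k,\qquad\sigma=b\,(h^2+a^2).$$
Define
$$f=y^3-3\sigma(x)y+2\sigma(x)^{3/2}+\eta x+\sum_iz_i^2,$$
where $\eta>0$ is very small.

**The function is bounded in $C^s$.** On $[-1,1]$ we have $|h^{(j)}|\le C_jk^{j-1}$. The function $\Phi(t)=(t^2+a^2)^{3/2}$ satisfies $|\Phi^{(i)}(t)|\le C_i(|t|+a)^{3-i}$. Since $k\le1/a$, the chain rule gives
$$|(h^2)^{(j)}|\le C_jk^{j-2},\qquad|(\Phi\circ h)^{(j)}|\le C_j\max(1,a^{3-j}).$$
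Interpolating between consecutive integers, we obtain
$$\|\sigma\|_{C^s}\le Cbk^{s-2}\le C,\qquad\|\sigma^{3/2}\|_{C^s}\le Cb^{3/2}a^{3-s}=C.$$
The first bound uses $\zeta(s-2)\le2(s-3)/3$.

**It is Morse and has no local minimizer.** Critical points satisfy $z=0$ and $y=\pm\sqrt\sigma$. On the curve $y=\sqrt\sigma$, $z=0$, we have $f=\eta x$, so there are none. On the other curve, $\partial_y^2f<0$ and $f=4\sigma^{3/2}+\eta x$. For all but finitely many $\eta$, the critical points there are nondegenerate and interior.

We may divide $f$ by a constant at the end. It therefore suffices to derive a contradiction from the existence of $w\in\mathscr P_{n,d}$ with $\mathsf{locmin}(w)=\emptyset$ and
$$\|w-f\|_\infty\le\varepsilon:=Cd^{-(s-\zeta)-\gamma}.$$
We take $\eta\le\varepsilon$. Note that $\varepsilon=o(a^{s-\zeta})$ and $a^{s-\zeta}\le ba^3$. Since $ad\to0$ and $\sigma\ge ba^2$, we have, uniformly on $[-1,1]$,
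$$\varepsilon d=o(\sigma),\qquad\varepsilon d^2=o(\sqrt\sigma),\qquad\varepsilon d^3=o(1).\tag{5}$$

Write
$$w=w(x,0,0)+y^3-3\sigma y+\sum_iz_i^2+e.$$
For large $d$, the polynomial $e$ has degree at most $d$, and $|e|\le2\varepsilon$ on $\mathscr K$. By the Bernstein–Walsh inequality and Cauchy's estimates, $\|D^je\|\le C_j\varepsilon d^j$ and $|w(x,0,0)|\le C$ on the complex $3/d$-neighborhood of $[-\frac12,\frac12]^n$.

**The floor of the valley has small variation.** Fix $x\in[-\frac12,\frac12]$, and consider the box
$$|y-\sqrt\sigma|\le\tfrac12\sqrt\sigma,\qquad|z_i|\le\tfrac12.$$
By (5), $w(x,\cdot)$ is strictly convex on this box, and its gradient points outward on the boundary. Its minimum $\varphi(x)$ is thus attained at an interior point and depends continuously on $x$. The minimum of $f(x,\cdot)$ on the box is $\eta x$, so $|\varphi|\le2\varepsilon$.

A local minimizer of $\varphi$ in $(-\frac12,\frac12)$ would give a local minimizer of $w$. So $\varphi$ is monotone on each of two complementary intervals, and its total variation is at most $8\varepsilon$.

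**The floor varies near each zero of $h$.** Let $x_0\in[-\frac14,\frac14]$ be a zero of $h$, so that $\mu=|h'(x_0)|\in[\frac12,1]$. Consider complex $x,y$ with $|x-x_0|\le1/d$ and $|y|\le2/d$.

By contraction, the equation $\nabla_zw=0$ has a unique solution with $|z|\le1/d$. This solution is holomorphic in $(x,y)$ and is $O(\varepsilon d)$. Substituting it into $w$ gives
$$W(x,y)=w(x,0,0)+y^3-3\sigma(x)y+\tilde e(x,y),\qquad\tilde e=O(\varepsilon).$$
Here $\sigma=O(bd^{-2})=o(d^{-2})$, and $\partial_y\tilde e=O(\varepsilon d)=o(d^{-2})$ for $|y|\le1/d$. By Rouché's theorem, $\partial_yW$ has exactly two zeros $y_\pm$ in $|y|<1/d$. By the residue formula, the mean critical value
$$\alpha(x)=\tfrac12\big(W(x,y_+)+W(x,y_-)\big)$$
is holomorphic for $|x-x_0|<1/d$. It is bounded by $C$ there.

Now take $x=x_0+at$ with $t\in[-1,1]$. By (5), the two zeros are real, $y_\pm=\pm\sqrt\sigma\,(1+o(1))$, and $W(x,y_+)=\varphi(x)$. Integrating $\partial_yW=3y^2-3\sigma+o(\sigma)$ between them gives
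$$W(x,y_-)-W(x,y_+)=4\sigma^{3/2}(1+o(1)).$$
Since $h(x_0+at)=h'(x_0)at+o(a)$, it follows that
$$\varphi(x_0+at)=\alpha(x_0+at)-2a^s(\mu^2t^2+1)^{3/2}+o(a^s).$$

On this interval, $\alpha$ differs from its Taylor polynomial of degree $N$ by $O((ad)^{N+1})$. This is $o(a^s)$ for a fixed $N=N(s,\gamma)$. On $[-1,1]$, the distance from $(\mu^2t^2+1)^{3/2}$ to the polynomials of degree at most $N$ is bounded below, uniformly for $\mu\in[\frac12,1]$. Thus the oscillation of $\varphi$ on $[x_0-a,x_0+a]$ is at least $a^s/C$.

There are at least $k/C$ such zeros $x_0$, and the corresponding intervals are disjoint. The total variation of $\varphi$ is therefore at least $a^{s-\zeta}/C$. This exceeds $8\varepsilon$ for large $d$, which is a contradiction. ∎
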